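\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\out}{\widetilde{x}^*}
\newcommand{\jh}{\hat{\jmath}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Batched Lipschitz Hyperparameter Optimization:\\ Exact Rates with Known and Unknown Convergence Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

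\begin{document}
\maketitle

\begin{abstract}
The BLiE algorithm for continuous HyperParameter Optimization (HPO) has simple regret $\mathcal{O}(T^{-1/(d_z+\beta)})$, where $T$ is the budget, $d_z$ is the zooming dimension, and $n$ units of training give accuracy $n^{-1/\beta}$. BLiE needs to know $\beta$, and its version with $\mathcal{O}(\log\log T)$ batches also needs $d_z$. We give an algorithm that needs neither, and that is optimal among deterministic algorithms for every number of batches $B$, up to constants independent of $B$ and $T$. In dimension $d$, let $\rho_B=\frac{1}{d_z+\beta}\big(1-(\frac{d-d_z}{d+\beta})^B\big)$. We show that $(i)$ for known $\beta$ the minimax simple regret is $\Theta(T^{-\rho_B})$, even among randomized algorithms; $(ii)$ if $\beta$ is only known to lie in an interval, the optimal deterministic rate is $T^{-\rho_B}(\log T)^{\rho_B-\rho_{B-2}}+(T/\log T)^{-1/(d_z+\beta)}$, where $\rho_0=\rho_{-1}=0$. With one more batch, no problem parameter is needed. In this model, that lowers the best known overhead of parameter-free optimization from $\log^3T$ to $\log T$, which is unavoidable.
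\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\section{Introduction}
Tuning a continuous hyperparameter consumes two resources. One is the total amount of training. The other is the number of batches of parallel jobs, since each batch has to wait for the previous one. A tuning method should use both well, even if it is not told how quickly training converges.

\citet{blie} model this task as a pure-exploration Lipschitz bandit problem on $[0,1]^d$, where training for $n$ steps reveals the limit loss up to an error $n^{-1/\beta}$. Their main theorem bounds the simple regret of Batched Lipschitz Exploration (BLiE) by $\mathcal{O}(T^{-1/(d_z+\beta)})$, using $\mathcal{O}(\log T)$ batches. A schedule computed from $d_z$ and $\beta$ reduces this to $\mathcal{O}(\log\log T)$ batches. These results do not say what can be achieved with a prescribed number of batches, such as three or five. They also do not cover an unknown $\beta$.

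We settle both questions with an algorithm called Batched Lipschitz Hedging (BLiH) and a matching lower bound. Write
\begin{equation}\label{eq:rho}
\eta=\frac{d-d_z}{d+\beta},\qquad
\rho_k=\frac{1}{d+\beta}\sum_{l=0}^{k-1}\eta^l=\frac{1-\eta^k}{d_z+\beta}\quad(k\ge1),\qquad
\rho_\infty=\frac1{d_z+\beta},
\end{equation}
and put $\rho_0=\rho_{-1}=0$. There are three improvements.

$\bullet$ For known $\beta$, BLiH has simple regret $\mathcal{O}(T^{-\rho_B})$ with any number $B$ of batches, without knowing $d_z$. No algorithm does better. This determines the number of batches needed for the rate of BLiE up to an additive constant.

$\bullet$ For unknown $\beta$, BLiH has simple regret of order
\[
T^{-\rho_B}(\log T)^{\rho_B-\rho_{B-2}}+(T/\log T)^{-\rho_\infty}.
\]
Both terms, with their logarithms, are necessary for deterministic algorithms. The first term says that only the first two batches pay for not knowing $\beta$. In particular, adaptation is free for intermediate values of $B$, although it is costly for small and for large values.

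$\bullet$ With one extra batch, the same bound holds with no knowledge of the Lipschitz constant, of $d_z$, or of a range for $\beta$.

\section{Related Works}

\textbf{Hyperparameter and Multi-Fidelity Optimization:} The non-stochastic bandit view of HPO is due to \citet{jamieson} and \citet{hyperband}. Apart from \citet{blie}, the closest work is that of \citet{kometo}. They prove a lower bound of order $T^{-\rho_\infty}$ for a class of locally smooth functions. Their parameter-free algorithm Kometo has simple regret $\mathcal{O}((T/\log^3T)^{-\rho_\infty})$ in our notation (their Theorem~3), with no restriction on the number of batches. Instance-dependent costs of certified Lipschitz optimization are studied by \citet{bachoc} and, with multiple fidelities, by \citet{montbrun}.

\textbf{Batched Bandits:} Batch constraints for finitely many arms are studied by \citet{perchet} and \citet{gao}. For cumulative regret in stochastic Lipschitz bandits, \citet{blin} show that $\Theta(\log\log T)$ batches are necessary and sufficient. \citet{feng26} removes the knowledge of $d_z$ from that result by choosing each edge length from the number of surviving cubes, and \citet{lyu} add memory constraints. In these works the accuracy of $n$ pulls is known in advance.

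\textbf{Borrowed and new ingredients:} We use the Lipschitz envelopes of \citet{piyavskii} and \citet{shubert}, and a selection rule in the spirit of \citet{lepski}. As in \citet{feng26}, the data determine the next resolution. Splitting a budget among hypotheses and validating their candidates are familiar from Hyperband and Kometo. Our lower bound hides the optimum in a tree of cells, as do \citet{kometo}, and averages over hypotheses, as do \citet{carpentier} for finitely many arms. To our knowledge, the new ingredients are hedging over \emph{pairs} of convergence speeds, the analysis that charges adaptation to two batches only, and a lower bound that matches it uniformly in $B$.

\section{Preliminaries: Batched Pure Exploration with Unknown Convergence Speed}

\subsection{Lipschitz Bandits Model}
The arm set is $\X=[0,1]^d$ with the sup norm. A query $(x,n)\in\X\times\mathbb{N}_+$ costs $n$ and returns the loss $\ell(x,n)$. An instance consists of $\ell$ and a limit loss $\mu$. We keep the two assumptions of \citet{blie}.

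\begin{assumption}\label{ass:conv}
$|\ell(x,n)-\mu(x)|\le n^{-1/\beta}$ for all $x$ and $n$.
\end{assumption}
\begin{assumption}\label{ass:lip}
$\mu$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

For a continuous function $f$, let $\Delta^f_x=f(x)-\min f$, and let $\Delta_x=\Delta^\mu_x$. The simple regret of an output $\out$ is $\Delta_{\out}$.

\subsection{Zooming Number and Zooming Dimension}
A standard cube of level $h\ge0$ is a closed dyadic cube $Q\subset\X$ with edge length $w_Q=2^{-h}$. Its center is $x_Q$. Let $S(t)=\{x:\Delta_x\le t\}$, and let $N_r$ count the standard cubes of edge length $r$ inside $S((8L+8)r)$. Fix $d_z\in[0,d]$ and $C_z\ge1$. We write $\I(\beta)$ for the class of instances that satisfy both assumptions and
\[
N_r\le C_zr^{-d_z}\qquad\text{for all }r=2^{-h},\ h\ge0 .
\]
In particular, $d_z$ and $C_z$ may be the zooming dimension and zooming constant of the instance.

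Put $a=d-d_z$. A standard cube of edge length $r$ that meets $S(r)$ lies in $S((L+1)r)$, so $\vol S(r)\le N_rr^d$. Rounding $t$ up to a power of two, we obtain
\begin{equation}\label{eq:vol}
\vol S(t)\le 2^dC_z\,t^{a}\qquad\text{for all }t>0 .
\end{equation}
The upper bounds use the zooming condition only through \eqref{eq:vol}.

\subsection{Batched Feedback and Hypotheses on $\beta$}
A $B$-batch algorithm submits $B$ lists of queries, of total cost at most $T$, and then outputs an arm. Each list, including its cost, may depend on the answers to earlier lists. Our upper bounds charge every query in full. Our lower bounds hold even if training can be resumed and monitored: a query $(x,n)$ may reveal $\ell(x,1),\dots,\ell(x,n)$, and each arm may be charged only its largest $n$.

Logarithms are in base $2$, and $\tau=\log T$. The algorithm is told an interval $I=[\underline\beta,\overline\beta]\subset[1/M,M]$ that contains $\beta$. We discretize it into the \emph{hypotheses}
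\[
b_j=\overline\beta-\frac{K-j}{\tau},\quad 1\le j\le K,\qquad\text{where }K=1+\lfloor(\overline\beta-\underline\beta)\tau\rfloor .
\]
Known $\beta$ corresponds to $K=1$, and a fixed interval of positive length to $K\asymp\log T$. The symbols $c,C,T_0$ denote positive constants that may change between occurrences. They depend only on $d,d_z,C_z,L,M$, and never on $T$, $B$, $I$ or $\beta$.

\section{Algorithm}

BLiH keeps an estimate of the gap function under every hypothesis that the data have not refuted. Let $D_k$ be the set of triples $(x,n,y)$, with $y=\ell(x,n)$, observed in the first $k$ batches. Define
\[
\F_{k,j}=\big\{f:\X\to\mathbb{R}\ \text{$L$-Lipschitz}:\ |f(x)-y|\le n^{-1/b_j}\text{ for all }(x,n,y)\in D_k\big\}.
\]
These sets shrink with $k$ and grow with $j$. Let $\jh_k$ be the least $j$ with $\F_{k,j}\neq\emptyset$, so that $1=\jh_0\le\jh_1\le\cdots$. Nonemptiness is a finite test: it holds exactly when $|y-y'|\le n^{-1/b_j}+(n')^{-1/b_j}+L\|x-x'\|$ for all pairs of triples. The gap estimates are $G_{0,j}=0$ and, for $k\ge1$,
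\[
G_{k,j}(x)=\Big(\max_{(x',n,y)\in D_k}\big\{y-n^{-1/b_j}-L\|x-x'\|\big\}-\min_{(x',n,y)\in D_k}\big\{y+n^{-1/b_j}\big\}\Big)_+ .
\]
Each $G_{k,j}$ is $L$-Lipschitz, and it is nonincreasing in $j$. For $f\in\F_{k,j}$ the maximum is at most $f(x)$ and the minimum is at least $\min f$. Hence
\begin{equation}\label{eq:G}
0\le G_{k,j}\le\Delta^f\le L\qquad\text{for all }f\in\F_{k,j}.
\end{equation}

\begin{definition}
Given a gap estimate $G$, a depth $h\in\{0,1,\dots\}$ and $b\in I$, the \emph{design} $\mathcal{D}(G,h,b)$ is built as follows. Starting from $\X$, split every cube $Q$ with $7(L+2)w_Q>G(x_Q)+2^{-h}$ into its $2^d$ children, until no such cube is left. The design consists of the queries $(x_Q,\lceil w_Q^{-b}\rceil)$ at the final cubes.
\end{definition}

No region is discarded. Regions that look bad are probed coarsely, which checks the estimate $G$ at little cost. BLiH runs one design for each pair $i\le j$: hypothesis $i$ decides where to look, and hypothesis $j$ decides how long to train. With $q(m)=\frac1{(m+1)(m+2)}$, the pair receives in batch $k$ the budget
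\begin{equation}\label{eq:budget}
T_k(i,j)=T\cdot q(B-k)\cdot q(j-i)\cdot\frac12\Big(\frac1K+q(j-\jh_{k-1})\Big).
\end{equation}
Since $\sum_{m\ge0}q(m)=1$, summing over $i$, then $j$, then $k$ shows that the total cost is at most $T$.

\begin{algorithm}[htb]
\caption{Batched Lipschitz Hedging (BLiH)}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Total budget $T$; number of batches $B$; $L$ and $I$.
\STATE Replace $B$ by $\min\{B,\lceil\tau\rceil\}$.
\FOR{$k=1,\dots,B$}
\STATE For all $\jh_{k-1}\le i\le j\le K$, let $h_k(i,j)$ be the largest $h$ such that $\mathcal{D}(G_{k-1,i},h,b_j)$ costs at most $T_k(i,j)$.
\STATE Submit all the designs $\mathcal{D}(G_{k-1,i},h_k(i,j),b_j)$ as one batch.
\STATE Receive the losses. Compute $\jh_k$ and the estimates $G_{k,j}$.
\ENDFOR
\STATE \textbf{Output} the arm $\out$ of a triple $(x,n,y)\in D_B$ that minimizes $y+n^{-1/b}$, where $b=b_{\jh_B}$.
\end{algorithmic}
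\end{algorithm}

\section{Theoretical Results}

Our bounds are stated through the following rates, whose exponents \eqref{eq:rho} are evaluated at $\beta$:
\[
\Psi_m(\beta)=T^{-\rho_B}K^{\rho_B-\rho_{B-m}}+(T/K)^{-\rho_\infty},\qquad m\in\{1,2\}.
\]
We give the upper bound, then the lower bound, and then their consequences.

\subsection{Simple Regret Upper Bound of BLiH}

\begin{theorem}\label{thm:upper}
Let $T\ge T_0$ and $B\ge1$. For every $\beta\in I$ and every instance in $\I(\beta)$, BLiH uses at most $B$ batches and budget $T$, and its output satisfies
\[
\Delta_{\out}\le C\cdot\Psi_2(\beta).
\]
\end{theorem}

We say that hypothesis $j$ is \emph{resolved to depth $h$} after batch $k$ if $\Delta^f\le2G_{k,j}+2^{-h}$ on $\X$ for all $f\in\F_{k,j}$. Let $j^*$ be the least $j$ with $b_j\ge\beta$. Then $\mu\in\F_{k,j^*}$, and so $\jh_k\le j^*$, for all $k$. The next lemma describes the progress made in one batch. It also covers false hypotheses that have not yet been refuted. Theorem~\ref{thm:upper} and Lemma~\ref{lem:step} are proved in Appendices~\ref{app:upper} and~\ref{app:step}.

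\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:upper}, all depths $h_k(i,j)$ exist and are at least $\gamma\tau$, where $\gamma=\frac{1}{2(d+M)}$. There is a constant $c_1$ such that the following hold whenever $\jh_k\le i\le j\le j^*$.

(a) Hypothesis $j$ is resolved to depth $h_k(i,j)$ after batch $k$.

(b) If $i$ is resolved to depth $h$ after batch $k-1$, or if $k=1$ and $h=0$, then
\begin{equation}\label{eq:step}
(d+b_j)\,h_k(i,j)\ge\log T_k(i,j)+a\min\{h,\ h_k(i,j^*),\ h_k(i,j)\}-c_1 .
\end{equation}
\end{lemma}

The lemma suggests why only two batches pay for adaptation. In batch $k$, the true hypothesis gets a small share of the budget only if a much more optimistic hypothesis survived batch $k-1$. In that case batch $k-1$ has confirmed the finer estimate that the optimistic hypothesis produced in batch $k-2$. The depth gained is linear in $j^*-\jh_{k-1}$, while the depth lost is logarithmic in it. This compensation is available from $k=3$ on.

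\subsection{Lower Bound for Batched Algorithms}

\begin{theorem}\label{thm:lower}
Let $C_z\ge\big(520(L+1)/\min\{L,1\}\big)^d$, $T\ge T_0$ and $B\ge1$. Consider any $B$-batch algorithm with budget $T$, which may know $I$, $L$, $d_z$ and $C_z$. Put $m=2$ if it is deterministic and $m=1$ if it is randomized. For at least half of the values $\beta\in\{b_1,\dots,b_K\}$, there is an instance in $\I(\beta)$ on which
\[
\E\Delta_{\out}\ge c\cdot\Psi_m(\beta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. An algorithm can always be tuned to one particular $\beta$, so such a bound cannot hold at every $\beta$ in general. For deterministic $B$-batch algorithms, the two theorems give
\[
\inf_{\text{algorithms}}\ \sup_{\beta\in I}\ \sup_{\I(\beta)}\ \frac{\Delta_{\out}}{\Psi_2(\beta)}\asymp1\qquad\text{uniformly in $T\ge T_0$, $B$ and $I$.}
\]
All claims of optimality below assume that $C_z$ is as large as in Theorem~\ref{thm:lower}.

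\subsection{Exact Communication Bounds}

\begin{corollary}\label{cor:known}
If $\beta$ is known, the minimax expected simple regret of $B$-batch algorithms over $\I(\beta)$ is $\Theta(T^{-\rho_B})$, uniformly in $B$. For $d_z<d$, the rate $\mathcal{O}(T^{-\rho_\infty})$ is attainable if and only if
\[
B\ge\frac{\log\log T}{\log\frac{d+\beta}{d-d_z}}-\mathcal{O}(1).
\]
\end{corollary}
\begin{proof}
For $K=1$, both $\Psi_1$ and $\Psi_2$ lie between $T^{-\rho_B}$ and $2T^{-\rho_B}$. The ratio $T^{-\rho_B}/T^{-\rho_\infty}=2^{\rho_\infty\eta^B\tau}$ is bounded exactly when $\eta^B\tau$ is bounded.
\end{proof}

\begin{corollary}\label{cor:unknown}
Let $I$ be a fixed interval of positive length, let $\beta\in I$, and let $d_z<d$. Put
\[
B_1=\frac{\log\log\log T}{\log(1/\eta)},\qquad B_2=\frac{\log\log T-\log\log\log T}{\log(1/\eta)} .
\]
For $B_1\le B\le B_2$, BLiH attains the rate $\mathcal{O}(T^{-\rho_B})$ of an optimal algorithm that knows $\beta$. For $B\ge B_2$ it attains $\mathcal{O}((T/\log T)^{-\rho_\infty})$. In the sense of Theorem~\ref{thm:lower}, the latter rate cannot be improved by randomization or by more batches.
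\end{corollary}
\begin{proof}
Here $K\asymp\tau$. If $B\ge B_1$, then $\eta^B\log K=\mathcal{O}(1)$, so $K^{\rho_B-\rho_{B-2}}=\mathcal{O}(1)$. Thus $\Psi_2\asymp T^{-\rho_\infty}\big(2^{\rho_\infty\eta^B\tau}+2^{\rho_\infty\log\tau}\big)$. The first summand is the larger one exactly when $B\le B_2$. Finally, $\Psi_1\ge(T/K)^{-\rho_\infty}$ for every $B$.
\end{proof}

\subsection{Removing All Parameters}

\begin{corollary}\label{cor:free}
There is an algorithm with inputs $T$ and $B$ only, which uses $B+1$ batches and has the following guarantee. For all $L,\beta,d_z,C_z$, every instance in the corresponding class, and all sufficiently large $T$,
\[
\Delta_{\out}\le C\Big(T^{-\rho_B}(\log T)^{\rho_B-\rho_{B-2}}+(T/\log T)^{-\rho_\infty}\Big).
\]
Here $C$ and the threshold for $T$ depend only on $d,d_z,C_z,L,\beta$.
\end{corollary}
\begin{proof}
For $s=1,\dots,\lceil\tau\rceil$, run in parallel a copy of BLiH with Lipschitz constant $2^s$, interval $[2^{-s},2^s]$ and budget $Tq(s)/2$. A copy that cannot carry out one of its steps stops and outputs an arbitrary arm. In batch $B+1$, query each output with $n=\lfloor T/(2\lceil\tau\rceil)\rfloor$, and return the one with the smallest loss.

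Theorem~\ref{thm:upper} applies to the first copy with $2^s\ge\max\{L,\beta,1/\beta\}$, because \eqref{eq:vol} does not involve $L$. This copy has a constant fraction of the budget and $K\asymp\tau$. The final selection adds at most $2n^{-1/\beta}\le C(T/\tau)^{-\rho_\infty}$ to its regret.
\end{proof}

\subsection{Comparison with BLiE and Kometo}

Table~\ref{tab:cmp} lists the guarantees when enough batches are available. Relative to BLiE with its ACE schedule, the leading constant in the number of batches drops by a factor of more than two, to its optimal value. Relative to Kometo, the overhead drops from $\log^3T$ to the optimal $\log T$. Kometo does cover more general problems, since it only needs local smoothness and allows other kinds of bias. The comparison is for the model of \citet{blie}.

\begin{table}[ht]
\centering
\caption{Guarantees on $\I(\beta)$ for $d_z<d$. The last two methods take the number of batches as an input, and the table shows how many suffice.}\label{tab:cmp}
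\begin{tabular}{llll}
\toprule
method & needs & batches & simple regret\\
\midrule
BLiE, doubling & $L,\beta$ & $\mathcal{O}(\log T)$ & $T^{-\rho_\infty}$\\
BLiE, ACE & $L,\beta,d_z$ & $2\log\log T/\log\frac{d+\beta}{d+1-d_z}+1$ & $T^{-\rho_\infty}$\\
Kometo & none & unrestricted & $(T/\log^3T)^{-\rho_\infty}$\\
\midrule
Corollary~\ref{cor:known} & $L,\beta$ & $\log\log T/\log\frac{d+\beta}{d-d_z}$ & $T^{-\rho_\infty}$\\
Corollary~\ref{cor:free} & none & $\lceil B_2\rceil+1$ & $(T/\log T)^{-\rho_\infty}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the optimal simple regret of batched Lipschitz HPO for every number of batches. The result covers all algorithms when $\beta$ is known, and all deterministic algorithms when it is not. For randomized algorithms and unknown $\beta$, our bounds differ by at most the factor $K^{\rho_{B-1}-\rho_{B-2}}$. This factor is bounded once $B\ge B_1$. Whether randomization can remove it for smaller $B$ remains open.

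\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{Reductions.} We may assume $B\le\lceil\tau\rceil$. Indeed, for $B=\lceil\tau\rceil$ we have $\eta^B\tau\le C$, so $\Psi_2\le C(T/K)^{-\rho_\infty}$, and this term occurs in the bound for every $B$.

We may also assume $\beta=b_{j^*}$. The instance belongs to $\I(b_{j^*})$, and $0\le b_{j^*}-\beta<1/\tau$. Differentiating $\rho_k=\sum_{l<k}a^l(d+\beta)^{-l-1}$ term by term gives $|\partial_\beta\rho_k|\le|\partial_\beta\rho_\infty|\le M^2$. As $K\le T$, replacing $\beta$ by $b_{j^*}$ changes $\Psi_2$ by a bounded factor.

\textbf{A chain of hypotheses.} Let $u_k=j^*-\jh_k$. This sequence is nonincreasing and lies in $[0,K-1]$. Below we choose integers
\[
p_1=p_2\ge p_3\ge\dots\ge p_{B+1}=0,\qquad p_k\le u_k\quad(1\le k\le B).
\]
Put $i_k=j^*-p_k$, $h_0=0$ and $h_k=h_k(i_k,i_{k+1})$. Since $\jh_k\le i_k\le i_{k+1}\le j^*$, Lemma~\ref{lem:step}(a) shows that $i_{k+1}$ is resolved to depth $h_k$ after batch $k$. In particular, $j^*$ is resolved to depth $h_B$ at the end.

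Take $f\in\F_{B,\jh_B}$. In the definition of $G_{B,\jh_B}(\out)$, the maximum is at most $f(\out)$, and the minimum is at least $f(\out)$ by the output rule. So $G_{B,j^*}(\out)\le G_{B,\jh_B}(\out)=0$, and therefore
\begin{equation}\label{eq:final}
\Delta_{\out}\le2^{-h_B}.
\end{equation}

\textbf{The recursion.} Define
\[
\xi_k=c_1+1-\log q(B-k)-\log q(p_k),\quad
\lambda_k=\min\{\log K,-\log q(u_{k-1})\},\quad
F_k=\frac{\tau-\log K-\xi_k}{d_z+\beta}.
\]
Since $q$ is decreasing, \eqref{eq:budget} gives
\[
\log T_k(i_k,j)-c_1\ge\tau-\xi_k-\lambda_k\ge(d_z+\beta)F_k\qquad\text{for }i_k\le j\le j^*.
\]
We claim that for each $1\le k\le B$, either $h_k\ge F_k$ or
\begin{equation}\label{eq:rec}
(d+\beta)h_k\ge\tau-\xi_k-\lambda_k+\gamma p_{k+1}+ah_{k-1}.
\end{equation}
Apply \eqref{eq:step} with $i=i_k$, $j=i_{k+1}$ and $h=h_{k-1}$, and write $h^*=h_k(i_k,j^*)$. There are three possibilities for the minimum in \eqref{eq:step}.

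If it equals $h_{k-1}$, then \eqref{eq:rec} follows, because $b_j=\beta-p_{k+1}/\tau$ and $h_k\ge\gamma\tau$.

If it equals $h_k$, then $(d+\beta)h_k\ge(d_z+\beta)F_k+ah_k$, that is, $h_k\ge F_k$.

If it equals $h^*$, then $h^*\le h_{k-1}$, and \eqref{eq:step} with $j=j^*$ gives $h^*\ge F_k$ in the same way. Hence $(d+\beta)h_k\ge(d_z+\beta)F_k+aF_k$, and again $h_k\ge F_k$. This proves the claim.

If $a=0$, take all $p_k=0$. Both alternatives then give $h_B\ge F_B\ge\rho_\infty\log(T/K)-C$, which suffices. From now on $a>0$, so $\eta$ is bounded away from $0$ and $1$ by constants. Let $P=K$ if $\eta^B\ge\tau^{-1/2}$, and $P=1$ otherwise. We choose
\[
p_k=\min\big\{u_k,\lceil P\eta^{-2(B-k)}\rceil\big\}\quad(2\le k\le B),\qquad p_{B+1}=0,\qquad p_1=p_2 .
\]

\textbf{Case 1: $h_k\ge F_k$ for some $k$.} Take the last such $k$. For $l>k$, \eqref{eq:rec} gives $h_l\ge(1-\eta)F_l+\eta h_{l-1}$. Thus $h_B$ is at least a convex combination of $F_k,\dots,F_B$, in which $F_l$ has weight at most $\eta^{B-l}$. The choice of $p_l$ gives $\xi_l\le2\log P+C(B-l+1)$. Therefore
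\[
(d_z+\beta)h_B\ge\tau-\log K-2\log P-C .
\]
If $\eta^B<\tau^{-1/2}$, then $P=1$ and $2^{-h_B}\le C(T/K)^{-\rho_\infty}$. Otherwise $3\log K\le\sqrt\tau+C\le\eta^B\tau+C$, and so $2^{-h_B}\le CT^{-\rho_B}$.

\textbf{Case 2: \eqref{eq:rec} holds for all $k$.} Let $W=1+\sum_{k=2}^B\eta^{B-k}p_k$. Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
(d+\beta)h_B\ge\sum_{k=1}^B\eta^{B-k}(\tau-\xi_k-\lambda_k)+\gamma\eta(W-1).
\end{equation}
To control the losses by the gain $W$, we show that
\begin{equation}\label{eq:u}
u_k\le CW^2\eta^{-(B-k)}\qquad(2\le k\le B).
\end{equation}
This is clear if $p_k=u_k$. Otherwise $\eta^B<\tau^{-1/2}$, since $P=K$ would force $p_k=u_k$. Let $l\in[2,k]$ be the least index with $p_l<u_l$. Then $p_l\ge\eta^{-2(B-l)}$, so $W\ge\eta^{-(B-l)}$. If $l>2$, then
\[
u_k\le u_{l-1}=p_{l-1}\le W\eta^{-(B-l+1)}\le W^2/\eta .
\]
If $l=2$, then $W\ge\eta^2\sqrt\tau$, and $u_k\le M\tau\le MW^2/\eta^4$. This proves \eqref{eq:u}.

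Since $p_k\le u_k$ and $p_1=p_2$, \eqref{eq:u} gives $\xi_k\le C(\log W+B-k+1)$ for all $k$. It gives the same bound on $\lambda_k$ for $k\ge3$. For $k\le2$ we use $\lambda_k\le\log K$. Substituting in \eqref{eq:unroll},
\[
h_B\ge\rho_B\tau-(\rho_B-\rho_{B-2})\log K+\big(cW-C\log W-C\big).
\]
The last bracket is bounded below uniformly over $W\ge1$. Hence $2^{-h_B}\le CT^{-\rho_B}K^{\rho_B-\rho_{B-2}}$.

In both cases \eqref{eq:final} gives $\Delta_{\out}\le C\Psi_2(\beta)$.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

We need two facts about designs. Let $G=G_{k-1,i}$ with $i\ge\jh_{k-1}$, and let $r=2^{-h}\le1$. For every final cube $Q$ of $\mathcal{D}(G,h,b)$ and every $x\in Q$,
\begin{equation}\label{eq:size}
6(L+2)w_Q\le G(x)+r\le15(L+2)w_Q .
\end{equation}
The first inequality holds because $Q$ was not split and $G(x_Q)\le G(x)+Lw_Q/2$. For the second, $\X$ itself is split because $G\le L$. So $Q$ has a parent that was split, and the center of that parent is within distance $w_Q$ of $x$.

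\begin{lemma}\label{lem:cost}
If $s\ge r$ and $\Delta_x\le3(G(x)+s)$ for all $x$, then $\mathcal{D}(G,h,b)$ costs at most $Cs^ar^{-(d+b)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:size}, the cost is at most $2\sum_Qw_Q^{-b}\le C\int_\X(G(x)+r)^{-(d+b)}dx$. The set $\{G\le s\}$ lies in $S(6s)$, so by \eqref{eq:vol} it contributes at most $Cs^ar^{-(d+b)}$. For $l\ge0$, the set $\{2^ls<G\le2^{l+1}s\}$ lies in $S(9\cdot2^ls)$. It contributes at most $C(2^ls)^{a-d-b}\le C2^{-l/M}s^ar^{-(d+b)}$. Summing over $l$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $\jh_k\le i\le j$ and $r=2^{-h_k(i,j)}$. For all $f_0\in\F_{k,i}$ and $f\in\F_{k,j}$,
\[
G_{k,j}\ge\tfrac56\Delta^{f_0}-\tfrac r3\qquad\text{and}\qquad\Delta^f\le\tfrac76\Delta^{f_0}+\tfrac r3 .
\]
\end{lemma}
\begin{proof}
Note that $f_0\in\F_{k-1,i}\cap\F_{k,j}$. Put $e(x)=(\Delta_x^{f_0}+r)/6$. Fix $x$, let $Q\ni x$ be a final cube of the design for the pair $(i,j)$ in batch $k$, and let $(x_Q,n,y)$ be its observation. By \eqref{eq:size} and \eqref{eq:G}, $(L+2)w_Q\le e(x)$. Hence every $f\in\F_{k,j}$, including $f_0$, satisfies
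\begin{equation}\label{eq:err}
|f(x)-y|\le n^{-1/b_j}+L\|x-x_Q\|\le(1+L/2)w_Q\le e(x)/2 .
\end{equation}
So the maximum in the definition of $G_{k,j}(x)$ is at least $f_0(x)-e(x)$. Applying \eqref{eq:err} at a minimizer of $f_0$ shows that the minimum in that definition is at most $\min f_0+r/6$. This gives the first inequality.

By \eqref{eq:err} we also have $|f-f_0|\le e$. Therefore $f(x)\le\min f_0+\frac76\Delta_x^{f_0}+\frac r6$ and $\min f\ge\min f_0-\frac r6$. Subtracting gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
As $\Delta_x\le L$, Lemma~\ref{lem:cost} always applies with $s=L+1$. So the design of depth $h$ for a pair $(i,j)$ costs at most $C2^{(d+b_j)h}$. Also $T_k(i,j)\ge cT/\tau^5$, because $B\le\lceil\tau\rceil$ and $K\le1+M\tau$. Thus depth $0$ is affordable for $T\ge T_0$. By \eqref{eq:G}, $G_{k-1,i}$ has a zero, so by \eqref{eq:size} the cost tends to infinity with $h$. Hence $h_k(i,j)$ exists. Since depth $h_k(i,j)+1$ is not affordable,
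\[
(d+b_j)h_k(i,j)\ge\log T_k(i,j)-C .
\]
This gives $h_k(i,j)\ge\gamma\tau$ for $T\ge T_0$. It also proves (b) for $k=1$ and $h=0$.

For (a), the set $\F_{k,i}$ is nonempty, so we can fix $f_0\in\F_{k,i}$. With $r=2^{-h_k(i,j)}$, the two inequalities of Lemma~\ref{lem:verify} give $\Delta^f\le\frac75G_{k,j}+\frac45r$ for all $f\in\F_{k,j}$.

For (b), suppose that $i$ is resolved to depth $h$ after batch $k-1$. Let $s=2^{-h'}$, where $h'$ is the minimum in \eqref{eq:step}. Since $f_0\in\F_{k-1,i}$, we have $\Delta^{f_0}\le2G_{k-1,i}+s$. Lemma~\ref{lem:verify} for the pair $(i,j^*)$ and $f=\mu$ gives
\[
\Delta_x\le\tfrac76\big(2G_{k-1,i}(x)+s\big)+\tfrac s3\le3\big(G_{k-1,i}(x)+s\big).
\]
Now apply Lemma~\ref{lem:cost} to the unaffordable design of depth $h_k(i,j)+1$. It gives $T_k(i,j)<C2^{-ah'}2^{(d+b_j)(h_k(i,j)+1)}$. Taking logarithms yields \eqref{eq:step}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

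We build a landscape around a Cantor set, and hide a small well in one of its cubes.

A \emph{labeling} $\omega$ assigns to every standard cube $Q$ one of its children $\omega(Q)$. It determines the \emph{retained} cubes as follows. The root $\X$ is retained. A retained cube $Q$ of level $h$ retains only the child $\omega(Q)$ if $\lfloor a(h+1)/d\rfloor>\lfloor ah/d\rfloor$, and retains all its children otherwise. The union $U_h$ of the retained cubes of level $h$ has volume
\[
v_h=2^{-d\lfloor ah/d\rfloor}\in[2^{-ah},2^{d-ah}].
\]
Define the $1$-Lipschitz function
\begin{equation}\label{eq:g}
g(x)=g^\omega(x)=\sup_{h\ge0}\ \min\{2^{-h},\dist(x,U_h)\}.
\end{equation}
Let $\kappa=\min\{L,1\}/5$. A \emph{base loss} is a function $\ell_0$ with $|\ell_0(x,n)-\kappa g(x)|\le\kappa n^{-1/\beta}$ for all $x,n$. For a retained cube $Q$, put $\phi_Q(x)=(w_Q-4\|x-x_Q\|)_+$. The set $\{\phi_Q>0\}$, which lies in the interior of $Q$, is the \emph{well} of $Q$. A query $(x,n)$ \emph{detects} this well if $\phi_Q(x)>n^{-1/\beta}$. Define
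\[
\mu_Q=\kappa(g-\phi_Q),\qquad
\ell_Q(x,n)=\begin{cases}\mu_Q(x)&\text{if $(x,n)$ detects the well of $Q$},\\ \ell_0(x,n)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:inst}
The instance $(\ell_Q,\mu_Q)$ belongs to $\I(\beta)$. Suppose that a run of the algorithm on $\ell_0$ neither detects the well of $Q$ nor outputs a point in it. Then the run on $\ell_Q$ with the same random seed has simple regret at least $\kappa w_Q/2$.
\end{lemma}
\begin{proof}
The function $\mu_Q$ is $5\kappa$-Lipschitz, and $|\ell_Q(x,n)-\mu_Q(x)|\le2\kappa n^{-1/\beta}$. So both assumptions hold. On $Q$, the terms of \eqref{eq:g} with $2^{-h}\ge w_Q$ vanish, and thus $g(x_Q)\le w_Q/2$. Therefore
\begin{equation}\label{eq:well}
\frac{\mu_Q(x)-\mu_Q(x_Q)}{\kappa}\ge\begin{cases}3\|x-x_Q\|&\text{in the well},\\ g(x)+w_Q/2&\text{outside it.}\end{cases}
\end{equation}
The two runs coincide, so the regret claim follows.

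For $0<t<1$, choose $h$ with $t<2^{-h}\le2t$. If $g(x)\le t$, then $\dist(x,U_h)<2^{-h}$. Hence $\vol\{g\le t\}\le3^dv_h\le12^dt^a$. With \eqref{eq:well} this gives $\vol S(\kappa t)\le13^dt^a$, which is also true for $t\ge1$. Finally,
\[
N_r\le r^{-d}\vol S((8L+8)r)\le\big(13(8L+8)/\kappa\big)^dr^{-d_z}\le C_zr^{-d_z}.\qedhere
\]
\end{proof}

From now on we only study runs on base losses. Let $Z_k(\theta)$ be the number of arms queried with some $n>\theta$ in the first $k$ batches. Always $Z_k(\theta)\le T/\theta$. The next lemma gains a factor $K$ when the algorithm has no information on $\beta$.

\begin{lemma}\label{lem:avg}
Suppose that the law of the queries in the first $k$ batches is the same for all $\beta\in\{b_1,\dots,b_K\}$. Let $\theta_1,\dots,\theta_K>0$ satisfy $\theta_{j+1}\ge2^c\theta_j$. Then $\E Z_k(\theta_j)\le CT/(K\theta_j)$ for all but at most $K/8$ indices $j$.
\end{lemma}
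\begin{proof}
An arm whose largest training length is $n$ contributes $\sum_{j:\theta_j<n}\theta_j\le n/(1-2^{-c})$ to $\sum_j\theta_jZ_k(\theta_j)$. So $\sum_j\theta_j\E Z_k(\theta_j)\le T/(1-2^{-c})$. Apply Markov's inequality over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $T_0$ so large that $\log(T/K)\ge\tau/2$. Steps 1--3 give the first term of $\Psi_m$ for all but $K/4$ hypotheses. Step 4 gives the second term after excluding at most $K/8$ more. For each remaining hypothesis, the harder of the two instances proves the theorem.

\textbf{Step 1: the base loss.} Let the labels $\omega(Q)$ be independent and uniform. A query $(x,n)$ \emph{exposes} a standard cube $Q$ if $\dist(x,Q)<w_Q$ and $n^{-1/\beta}<w_Q$. The queries at one arm expose at most $3^d$ cubes of each level. A query that exposes a cube exposes all its ancestors, and a query that detects the well of $Q$ exposes $Q$. Decreasing $n$ exposes and detects nothing new, so the argument also covers observed learning curves.

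Let $g^\omega_n(x)$ be the maximum of the terms of \eqref{eq:g} with $2^{-h}>n^{-1/\beta}$, or $0$ if there are none. Then
\begin{equation}\label{eq:trunc}
0\le g^\omega(x)-g^\omega_n(x)\le n^{-1/\beta}.
\end{equation}
The value $g_n^\omega(x)$ depends only on which of the cubes exposed by $(x,n)$ are retained. It is therefore determined by the labels of these cubes. We use the base loss $\ell_0(x,n)=\kappa g^\omega_n(x)$.

For a deterministic algorithm we make one change. Its first batch is a fixed list. Draw a uniform labeling $\omega'$, the same for all $\beta$. Let $\omega$ agree with $\omega'$ on the cubes exposed by the first batch, and draw its other labels afresh. Then $\omega$ is still a uniform labeling. At the pairs $(x,n)$ observed in the first batch, redefine $\ell_0(x,n)=\kappa g^{\omega'}(x)$. For these pairs $g_n^{\omega}(x)=g_n^{\omega'}(x)$, so \eqref{eq:trunc} shows that $\ell_0$ is still a base loss for $g^\omega$. The answers to the first batch now do not depend on $\beta$.

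In both cases, the law of the queries in the first $\min\{m,B\}$ batches does not depend on $\beta$.

\textbf{Step 2: a hidden path.} Let $\mathcal{H}_0$ be generated by the random seed. For $k\ge1$, let $\mathcal{H}_k$ be generated by the seed, by $\omega'$ if it is used, and by the cubes exposed in the first $k$ batches together with their labels. The queries of batch $k+1$ are $\mathcal{H}_k$-measurable, and the output is $\mathcal{H}_B$-measurable. By induction on $k$, the labels of the cubes not yet exposed are independent and uniform given $\mathcal{H}_k$.

Using fresh randomness, let $Q^*_0=\X$ and let $Q^*_{h+1}$ be a uniformly chosen retained child of $Q_h^*$. Given $\omega$ and the run, $Q_h^*$ is uniform among the $2^{dh}v_h$ retained cubes of level $h$. We claim that for all levels $h,h'$ and every cube $Q$ of level $h'$,
\begin{equation}\label{eq:hide}
\Pr\big(Q^*_{h'}=Q\text{ and $Q_h^*$ is not exposed in the first $k$ batches}\ \big|\ \mathcal{H}_k\big)\le\frac{2^{-dh'}}{v_h}\le2^{ah-dh'}.
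\end{equation}
If $h'\le h$, the probability is at most $2^{-dh'}/v_{h'}$, and $v_{h'}\ge v_h$. If $h'>h$, the probability is zero unless the ancestor of $Q$ at level $h$ is unexposed. In that case all descendants of this ancestor are unexposed too. So $Q$ is retained with conditional probability at most $v_{h'}/v_h$, and is then chosen with probability $2^{-dh'}/v_{h'}$. This proves \eqref{eq:hide}.

\textbf{Step 3: the first term.} Let $V_k=T/K$ for $k\le m$ and $V_k=T$ for $k>m$. Define $z_0=0$ and
\[
(d+\beta)z_k=\log V_k+az_{k-1},\qquad\text{so that}\qquad 2^{-z_B}=T^{-\rho_B}K^{\rho_B-\rho_{B-m}} .
\]
For a constant $A>0$ chosen below and $0\le k\le B$, put
\[
e_k=\frac{B-k+A}{\beta},\qquad h_k=\lceil z_k+e_k\rceil,\qquad\theta^{(k)}(\beta)=2^{\beta(z_k+e_k)} .
\]
For $1\le k\le\min\{m,B\}$ we have $\log\theta^{(k)}(\beta)=\beta\rho_k\log(T/K)+B-k+A$. The function $\beta\rho_k=\frac{\beta}{d_z+\beta}(1-\eta^k)$ is a product of two positive nondecreasing functions of $\beta$, and at least one of them has a positive derivative. So its derivative is at least $c$ on $[1/M,M]$, and $\theta^{(k)}(b_{j+1})\ge2^{c/2}\theta^{(k)}(b_j)$. We apply Lemma~\ref{lem:avg} for these $k$, and the bound $Z_k(\theta)\le T/\theta$ for the others. For all but $K/4$ hypotheses $\beta$,
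\begin{equation}\label{eq:Z}
\E Z_k\big(\theta^{(k)}(\beta)\big)\le CV_k2^{-\beta(z_k+e_k)}\qquad(1\le k\le B),
\end{equation}
where $C$ does not depend on $A$. Fix such a $\beta$.

Let $\mathcal{E}_k$ be the event that $Q^*_{h_k}$ is exposed in the first $k$ batches, so $\mathcal{E}_0=\emptyset$. The cubes of level $h_k$ exposed in the first $k$ batches form an $\mathcal{H}_{k-1}$-measurable set with at most $3^dZ_k(\theta^{(k)}(\beta))$ elements. We sum \eqref{eq:hide}, taken after $k-1$ batches with $h=h_{k-1}$ and $h'=h_k$, over this set. By \eqref{eq:Z},
\begin{align*}
\Pr(\mathcal{E}_k\setminus\mathcal{E}_{k-1})
&\le CV_k\,2^{-(d+\beta)(z_k+e_k)+a(z_{k-1}+e_{k-1}+1)}\\
&=C\,2^{-(d+\beta)e_k+a(e_k+1/\beta+1)}
\ \le\ C\,2^{d(M+1)}\,2^{-(B-k)-A}.
\end{align*}
Summing over $k$ gives $\Pr(\mathcal{E}_B)\le1/4$ for a large enough constant $A$, independent of $B$.

Let $H=h_B+2$. The output lies in the interior of at most one cube of level $H$. By \eqref{eq:hide}, the probability that $\mathcal{E}_B$ fails and the output lies in the well of $Q_H^*$ is at most $2^{ah_B-dH}\le1/4$. Detecting this well implies $\mathcal{E}_B$. So with probability at least $1/2$, the well is not detected and does not contain the output. By Lemma~\ref{lem:inst}, the expected regret on the random instance with $Q=Q_H^*$ is at least
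\[
\kappa2^{-H}/4\ge c\,2^{-z_B}=c\,T^{-\rho_B}K^{\rho_B-\rho_{B-m}} .
\]
This random instance is independent of the seed. Hence some fixed instance in $\I(\beta)$ attains the bound.

\textbf{Step 4: the second term.} If $K$ is at most a given constant, the second term follows from the first, because $\rho_B\le\rho_\infty$. So we may assume that $K$ exceeds any given constant. Let $\omega(Q)$ be the child containing the lowest corner of $Q$, and use the base loss $\ell_0(x,n)=\kappa g(x)$. The whole run is then independent of $\beta$. For a new constant $A$, put
\[
H_j=\Big\lceil\frac{\log(T/K)+A}{d_z+b_j}\Big\rceil .
\]
There are at least $2^{d_zH_j}$ retained cubes of level $H_j$. Let $Y_j$ count those whose well contains the output or is detected when $\beta=b_j$. We show that
\begin{equation}\label{eq:Y}
\E Y_j\le\tfrac12\,2^{d_zH_j}\qquad\text{for all but at most $K/8$ indices $j$.}
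\end{equation}

Suppose that $d_z>0$. The thresholds $\theta_j=(T/K)^{b_j/(d_z+b_j)}$ satisfy the condition of Lemma~\ref{lem:avg}. Detecting a well of level $H_j$ requires $n>\theta_j$, and the wells of one level are disjoint. So for all but $K/8$ indices,
\[
\E Y_j\le1+\E Z_B(\theta_j)\le C(T/K)^{d_z/(d_z+b_j)}\le C\,2^{-Ad_z/(d+M)}\,2^{d_zH_j}.
\]
This gives \eqref{eq:Y} for large $A$.

Suppose that $d_z=0$. The only retained cube of level $H$ is $[0,2^{-H}]^d$. The points of its well have first coordinate in $(\frac14 2^{-H},\frac34 2^{-H})$, so a point lies in the wells of at most two levels. Before rounding, consecutive values of $H_j$ decrease by at least $1/(2M^2)$. So a point lies in the wells of at most $C$ indices $j$, where $C$ does not depend on $A$. Detecting any of these wells requires $n>2^AT/K$, and at most $2^{-A}K$ arms are trained that long. Hence $\sum_jY_j\le C(2^{-A}K+1)\le K/16$ when $A$ and $K$ are large. Markov's inequality over $j$ gives \eqref{eq:Y}.

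For each $j$ satisfying \eqref{eq:Y}, some retained cube of level $H_j$ is counted in $Y_j$ with probability at most $1/2$. By Lemma~\ref{lem:inst}, the corresponding instance in $\I(b_j)$ has expected regret at least $\kappa2^{-H_j}/4\ge c\,(T/K)^{-1/(d_z+b_j)}$.
\end{proof}

\end{document}
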